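# On a short convergence proof for asynchronous Newton-iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [10] M. Pott studied asynchronous Newton-iterative methods for $F(x)=0$, in which inner iterations, function values and derivatives may all use outdated data. His main theorem gives local convergence to a regular root, and a rate for bounded delays and vanishing discretization errors. It assumes a strongly consistent approximation of the Jacobian and splittings that contract in a common weighted maximum norm. We give a short, self-contained proof from an exact equation for the error of one step and one inequality for the tails of the error sequence. The same two facts give his quadratic convergence result for geometrically spaced function evaluations. The printed theorem needs two repairs. The splittings must be consistent uniformly over the pool, which is automatic for finite pools, and one estimate omits some of its dependencies. Examples show that both repairs are necessary.

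**Key words:** Asynchronous iterations, Newton-iterative methods, multisplittings.

**AMS(MOS) subject classification.** 65H10, 65J15.

## 1 Introduction

Asynchronous iterations go back to Chazan and Miranker [5] and, for nonlinear problems, to Baudet [2]. El Tarazi [6] proved convergence for contractions in a weighted maximum norm; see [3] and [8] for the general theory. Pott [10] used this framework for the Newton-iterative methods of Sherman [11] and White [12]. Local convergence theorems for other asynchronous nonlinear methods are given in [1] and [4].

We know of no proof of Pott's main theorem [10, Theorem 3.2] other than his own, which has two parts. The first compares the iteration operator with one whose matrices are frozen at the root, expands a difference of inverses, and majorizes the resulting products entry by entry. The second follows the error through time windows determined by nested delay bounds. General results on asynchronous contractions, such as those in [3] or [7], can replace the second part but not the first.

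Here we shorten both parts. Two matrix identities, (15) below, replace the entrywise estimates. Lemma 1.5, which involves neither the operators nor the delays, replaces the windows. The tools are classical. Mean value matrices and the perturbation lemma are in [9], and the tail suprema $\lambda_j$ are those of [10]. Passing to the limit in a delay inequality and comparing with a geometric sequence are familiar devices; compare Feyzmahdavian and Johansson [7, Lemmas 3.1–3.3]. Only their arrangement is ours, and no result from these sources is assumed.

Throughout, $v\in\mathbb R^n$ is a positive vector and $\|x\|=\max_i|x_i|/v_i$. The induced matrix norm is $\|A\|=\max_i\sum_l|A_{il}|v_l/v_i$, so that

$$|A|\,v\le c\,v\iff \|A\|\le c. \tag{1}$$

For a tuple $U=(u^1,\dots,u^m)$ of vectors we write $\|U-x\|=\max_l\|u^l-x\|$. Parameter spaces carry arbitrary norms. The following definitions are those of [10], specialized to two vector arguments.

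**Definition 1.1** Let $G^k(x,y,h)$, $k\in\mathbb K$, be a *pool* of operators with values in $\mathbb R^n$, depending on $x,y\in\mathbb R^n$ and a parameter $h$. For each $j\in\mathbb N_0$ choose $k(j)\in\mathbb K$, a parameter $h_j$, a set $J_j\subset\{1,\dots,n\}$ and integers $0\le s_i^1(j),s_i^2(j)\le j$. Let $x_j^l$ be the vector with components $x_i(s_i^l(j))$, and put $g(j)=G^{k(j)}(x_j^1,x_j^2,h_j)$. The *asynchronous iteration* starting at $x(0)$ is

$$x_i(j+1)=\begin{cases}g_i(j),& i\in J_j,\\ x_i(j),& i\notin J_j.\end{cases} \tag{2}$$

We write $\mathcal S$ for the family of the $s_i^l(j)$ and $\mathcal J$ for the sequence of the $J_j$.

**Definition 1.2** $\mathcal S$ is *admissible* if for each $j$ there is a least $s_j\in\mathbb N_0$ with $s_i^l(p)\ge j$ for all $i,l$ and all $p\ge j+s_j$. $\mathcal J$ is *admissible* if for each $j$ there is a $t_j\in\mathbb N_0$ with $J_j\cup\dots\cup J_{j+t_j}=\{1,\dots,n\}$. They are *regulated* if, in addition, $s=\limsup s_j$ and $t=\limsup t_j$ are finite.

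Thus $\mathcal S$ is admissible exactly when all $s_i^l(j)$ tend to infinity. In the regulated case,

$$s_i^l(j)\ge j-s\quad\text{and}\quad t_j\le t\qquad\text{for all large } j. \tag{3}$$

**Definition 1.3** Let $Q$ be a closed box containing $\xi$. The pool is *weakly contracting* on $Q$ if all $G^k$ take values in $Q$ for $x,y\in Q$, and there is a $q<1$ with the following property. For all $k$, $h$ and $x,y\in Q$ there are nonnegative matrices $A_1,A_2$ with $(A_1+A_2)v\le qv$ and

$$|G^k(x,y,h)-\xi|\le A_1|x-\xi|+A_2|y-\xi|. \tag{4}$$

**Definition 1.4** The *rate* and the *order* of a sequence $x(j)\to\xi$ are

$$\mathcal R=\limsup_{j\to\infty}\|x(j)-\xi\|^{1/j},\qquad \mathcal O=\liminf_{j\to\infty}\bigl(-\log\|x(j)-\xi\|\bigr)^{1/j}.$$

We measure the error by the nonincreasing sequence

$$\lambda_j=\sup_{p\ge j}\|x(p)-\xi\|.$$

A vector whose components are taken from iterates of index at least $j$ lies within $\lambda_j$ of $\xi$. The only other fact we need about (2) is the following.

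**Lemma 1.5** *If $\mathcal J$ is admissible, then*

$$\lambda_{j+t_j+1}\le\sup_{p\ge j}\|g(p)-\xi\|\qquad\text{for all } j. \tag{5}$$

**Proof:** Let $\ell>j+t_j$. For each $i$, the last step $p<\ell$ with $i\in J_p$ satisfies $p\ge j$, and $x_i(\ell)=g_i(p)$. □

## 2 Regular roots, approximate Jacobians and multisplittings

Let $F:D\subset\mathbb R^n\to\mathbb R^n$ be differentiable. We recall the three notions on which Pott's theorem rests.

**Definition 2.1** An interior point $\xi$ of $D$ is a *regular root* of $F$ if $F(\xi)=0$, $F'(\xi)$ is invertible, and near $\xi$ the derivative is continuous and satisfies $\|F'(y)-F'(\xi)\|\le L\|y-\xi\|$.

For $y$ in a small ball about such a root, the matrix $\bar A(y)=\int_0^1F'(\xi+\tau(y-\xi))\,d\tau$ satisfies

$$F(y)=\bar A(y)(y-\xi),\qquad \|\bar A(y)-F'(\xi)\|\le\tfrac L2\|y-\xi\|. \tag{6}$$

**Definition 2.2** Let $H_2$ be a parameter set with $0$ in its closure. A map $J:D^m\times H_2\to L(\mathbb R^n)$ is a *strongly consistent approximation* of $F'$ if there are constants $C_0,C_1$ with

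$$\|J(W,\beta)-F'(x)\|\le C_0\|\beta\|+C_1\|W-x\|\qquad\text{for all } x\in D,\ W\in D^m,\ \beta\in H_2. \tag{7}$$

**Definition 2.3** Let $H_1$ be a parameter set with $0$ in its closure. Maps $B^k,C^k:D^m\times H_1\to L(\mathbb R^n)$, $k\in\mathbb K$, form a *multisplitting* of $F'$ if every $B^k(U,\alpha)$ is invertible and, for each $k$ and each $x\in D$,

$$B^k(U,\alpha)-C^k(U,\alpha)\to F'(x)\qquad\text{as }\|U-x\|+\|\alpha\|\to0.$$

In such limits the value $0$ is not excluded. With $\Xi=(\xi,\dots,\xi)$, we call

$$\delta(\alpha)=\sup_{k\in\mathbb K}\|B^k(\Xi,\alpha)-C^k(\Xi,\alpha)-F'(\xi)\|$$

the *defect* of the multisplitting, and we shall assume

$$\delta(\alpha)\to0\qquad\text{as }\alpha\to0. \tag{8}$$

For finite $\mathbb K$ this follows from Definition 2.3. The proof in [10] tacitly uses the stronger condition $\delta\equiv0$, in the second inequality of [10, (46)]. For infinite pools (8) is not automatic.

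**Example 1:** Let $n=m=1$, $F(x)=x$, $\mathbb K=\mathbb N$, $H_1=[0,1]$ and $C^k=0$. Put $B^k(u,\alpha)=1$ for $\alpha\le1/k$ and $B^k(u,\alpha)=1/3$ otherwise. This is a multisplitting, but $\delta(\alpha)=2/3$ for every $\alpha>0$.

## 3 Main results

**Algorithm: Asynchronous Newton-iterative method** ([10])

Run (2) with the parameter $h=(U,W,\alpha,\beta)$ and the pool

$$G^k(x,y,h)=x-B^k(U,\alpha)^{-1}\bigl(F(y)-J(W,\beta)(y-x)\bigr). \tag{9}$$

At step $j$, the $l$-th vectors of $U_j$ and $W_j$ have the components $x_i(h_i^{1l}(j))$ and $x_i(h_i^{2l}(j))$ respectively, where $0\le h_i^{1l}(j),h_i^{2l}(j)\le j$.

Our $x,y,U,W,\alpha,\beta$ are the $x^1,x^2,h_x^1,h_x^2,h^1,h^2$ of [10]. We use the perturbation lemma (compare [9, §2.3.2]) in a form that avoids the inverse of the perturbed matrix.

**Lemma 3.1** *If $\|B_*^{-1}\|\le c$ and $c\,\|B-B_*\|\le\frac12$, then $\|X\|\le2c\,\|BX\|$ for every matrix $X$.*

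**Proof:** $\|X\|\le c\|B_*X\|\le c\|BX\|+\frac12\|X\|$. □

**Theorem 3.2** *Let $\xi$ be a regular root of $F$, let $J$ be a strongly consistent approximation of $F'$, and let $(B^k,C^k)_{k\in\mathbb K}$ be a multisplitting of $F'$ satisfying (8). Suppose there are constants $C_2,C_3,C_4$ and $\omega<1$ such that, for all $k$, all $U\in D^m$ and all $\alpha\in H_1$ in a fixed neighborhood of $0$,*

$$\|B^k(U,\alpha)-B^k(\Xi,\alpha)\|\le C_2\|U-\xi\|+C_3\|\alpha\|,\qquad\|B^k(\Xi,\alpha)^{-1}\|\le C_4, \tag{10}$$

$$|B^k(\Xi,\alpha)^{-1}C^k(\Xi,\alpha)|\,v\le\omega v. \tag{11}$$

*Then there are $r>0$ and $K\ge0$ such that the following holds, with $Q=\{x:\|x-\xi\|\le r\}$ and the parameters restricted to $U,W\in Q^m$ and $\|\alpha\|,\|\beta\|\le r$.*

(i) *The pool (9) is weakly contracting on $Q$.*

(ii) *For $x(0)\in Q$ the method is well defined, and it converges to $\xi$ if $\mathcal S$ and $\mathcal J$ are admissible. If they are regulated, all $h_i^{1l}(j)$ and $h_i^{2l}(j)$ tend to infinity, and $\alpha_j\to0$, $\beta_j\to0$, then*

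$$\mathcal R\le\omega^{1/(s+t+1)}. \tag{12}$$

(iii) *For $x,y\in Q$, inequality (4) holds with nonnegative matrices $A_1=A_1^k(h)$ and $A_2=A_2^k(y,h)$ such that*

$$A_1v\le\bigl(\omega+K(a+b)\bigr)v,\qquad A_2v\le Kb\,v, \tag{13}$$

*where $a=\|U-\xi\|+\|\alpha\|+\delta(\alpha)$ and $b=\|y-\xi\|+\|W-\xi\|+\|\beta\|$.*

**Proof:** Take $r$ so small that $Q\subset D$, that (6), (10) and (11) apply, and that $C_4(C_2+C_3)r\le\frac12$. Abbreviate

$$B=B^k(U,\alpha),\quad J=J(W,\beta),\quad B_*=B^k(\Xi,\alpha),\quad C_*=C^k(\Xi,\alpha),\quad T=B_*^{-1}C_*.$$

By (1) and (11), $\|T\|\le\omega$.

*Part (iii).* Substituting (6) into (9) gives the exact error equation

$$G^k(x,y,h)-\xi=M(x-\xi)+N(y-\xi),\qquad M=I-B^{-1}J,\quad N=B^{-1}(J-\bar A(y)). \tag{14}$$

Since $B_*(I-T)=B_*-C_*$, we have

$$B(M-T)=(B-B_*)(I-T)+(B_*-C_*-J),\qquad BN=J-\bar A(y). \tag{15}$$

Apply Lemma 3.1 to $M-T$ and to $N$, using $\|I-T\|\le2$:

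$$\begin{aligned}\|M-T\|&\le2C_4\bigl(2\|B-B_*\|+\delta(\alpha)+\|J-F'(\xi)\|\bigr)\le K(a+b),\\ \|N\|&\le2C_4\bigl(\|J-F'(\xi)\|+\|\bar A(y)-F'(\xi)\|\bigr)\le Kb.\end{aligned} \tag{16}$$

The last inequality in each line follows from (6), (7) and (10), with $K=2C_4\max\{1,C_0,C_1,2C_2,2C_3,L/2\}$. By (1), the matrices $A_1=|M|$ and $A_2=|N|$ satisfy (4) and (13).

*Part (i).* Fix $q\in(\omega,1)$. By (8) we may shrink $r$ until $\omega+2K(a+b)\le q$ for all permitted arguments. Then $(A_1+A_2)v\le qv$, and so

$$\|G^k(x,y,h)-\xi\|\le q\max\{\|x-\xi\|,\|y-\xi\|\}. \tag{17}$$

In particular $G^k$ takes its values in $Q$.

*Part (ii).* Mixing components of points of the box $Q$ gives a point of $Q$. By induction, all iterates are therefore defined and lie in $Q$, and $\lambda_j$ decreases to a finite limit $\lambda$. Since all $s_i^l(p)\to\infty$, (17) gives $\limsup_p\|g(p)-\xi\|\le q\lambda$. Letting $j\to\infty$ in (5) yields $\lambda\le q\lambda$, so $\lambda=0$.

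Under the additional assumptions, $a$ and $b$ tend to zero along the iteration. Hence, for any $\theta\in(\omega,1)$, (17) holds at all late steps with $\theta$ in place of $q$. Now (3) and (5) give

$$\lambda_{j+t+1}\le\theta\,\lambda_{j-s}\qquad\text{for all large } j.$$

Thus $\lambda_j=O(\theta^{j/(s+t+1)})$, and (12) follows as $\theta\downarrow\omega$. □

Parts (i) and (ii) use the Lipschitz bounds only to make $\|B-B_*\|$, $\|J-F'(\xi)\|$ and $\|\bar A(y)-F'(\xi)\|$ small in (16). They remain true, including (12), if these three quantities merely tend to zero with $a+b$, uniformly in $k$.

We now compare Theorem 3.2 with the statement printed in [10], taking the interior of $Q$ as the neighborhoods $D_0$ and $D_1$ there.

Parts (i) and (ii) agree with the printed ones, except that (8) has been made explicit. It cannot be dropped. Example 1 with $J=1$ satisfies all the other hypotheses, with $\omega=0$, and yet $G^k(x,y,h)=-2x$ whenever $\alpha>1/k$.

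In part (iii), adding the two inequalities (13) gives [10, (45)] with two further terms, $\|U-\xi\|$ and $\delta(\alpha)$. Also, our $A_1$ depends on $\beta$, which is missing from its printed argument list. The dependence on $U$ and $\beta$ is present in Pott's own matrices in [10, (46)], and $\delta$ vanishes in the case his proof treats. All three changes are necessary.

**Example 2:** Let $n=m=1$, $v=1$, $D=(-1,1)$, $F(x)=x$ and $H_1=H_2=[0,1]$. Take one splitting and one approximation:

$$B(u,\alpha)=2+u+\sqrt\alpha,\qquad C(u,\alpha)=1+u+\tfrac12\sqrt\alpha,\qquad J(w,\beta)=1-\beta.$$

The hypotheses hold with $\omega=\frac12$. For $y=w=0$, inequality (4) forces

$$A_1\ge1-\frac{1-\beta}{2+u+\sqrt\alpha}.$$

- For $\alpha=\beta=0$ and $u>0$ this exceeds $\omega$, so the term $\|U-\xi\|$ is needed.
- For $u=\beta=0$ it is at least $\omega+\sqrt\alpha/6$, so $\delta(\alpha)$ cannot be absorbed in a multiple of $\|\alpha\|$.
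- For $u=\alpha=0$ it equals $\omega+\beta/2$, so an $A_1$ independent of $\beta$ would violate the bound at $\beta=0$.

The printed argument list of $A_2$ omits $\alpha$, and this can be achieved. Replace $|N|$ by its majorant $(Kb\,v_i/v_l)_{i,l}$, which multiplies the second bound in (13) by $n$.

The coefficient $N$ in (14) is small near the root. This is why $F$ and $J$ may be evaluated at much older iterates than the inner iteration uses, as in [10, Theorem 3.3].

**Theorem 3.3** *In the setting of Theorem 3.2, let $x(0)\in Q$. Suppose there are $t,\hat s\in\mathbb N_0$ and $\kappa\ge0$ such that, for all $j,i,l$,*

$$t_j\le t,\qquad s_i^1(j)\ge j-\hat s,\qquad s_i^2(j)\ge\frac{j-\hat s}2,\qquad h_i^{2l}(j)\ge\frac{j-\hat s}2,\qquad\|\beta_j\|\le\kappa\|x_j^2-\xi\|. \tag{18}$$

*Then there are $\rho\in(0,1)$ and $\Lambda>0$ with $|x(j)-\xi|\le\Lambda\rho^jv$ for all $j$.*

**Proof:** $\mathcal S$ and $\mathcal J$ are admissible, so $\lambda_j\to0$. At every step $p\ge j+\hat s$, (18) gives

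$$\|x_p^1-\xi\|\le\lambda_j,\qquad\|x_p^2-\xi\|\le\lambda_{\lceil j/2\rceil},\qquad b\le(2+\kappa)\lambda_{\lceil j/2\rceil}.$$

Put $d=\hat s+t+1$ and $K'=(2+\kappa)K$. Since $\|M\|\le q$ and $\|N\|\le Kb$ in (14), inequality (5) with $j+\hat s$ in place of $j$ yields

$$\lambda_{j+d}\le q\lambda_j+K'\lambda_{\lceil j/2\rceil}^2\qquad\text{for all } j\ge0. \tag{19}$$

Choose $\mu>0$ with $q+K'\mu<1$, and then $\nu$ with $\lambda_\nu\le\mu/2$. Choose $\rho<1$ so close to $1$ that $\rho^{2\nu+d}\ge\frac12$ and $\rho^d\ge q+K'\mu$.

We claim that $\lambda_j\le\mu\rho^j$ for all $j\ge\nu$. For $\nu\le j\le2\nu+d$ this holds because $\lambda_j\le\mu/2$. For $j>2\nu$, both $j$ and $\lceil j/2\rceil$ lie in $[\nu,j+d)$, so induction and (19) give

$$\lambda_{j+d}\le(q+K'\mu)\,\mu\rho^j\le\mu\rho^{j+d}.$$

Enlarging the constant covers the indices $j<\nu$. □

Counting only the steps at which $F$ is evaluated anew, we recover [10, Corollary 3.4].

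**Corollary 3.4** *Let $\pi:\mathbb N_0\to\{0,\dots,\lfloor\hat s/2\rfloor\}$, and suppose that for some $i$*

$$s_i^2(j)=2^\ell-\pi(\ell)\qquad\text{whenever }2^\ell\le j<2^{\ell+1}.$$

*Then $s_i^2$ satisfies its condition in (18). If the other hypotheses of Theorem 3.3 hold, the sequence $x(2^\ell)$, $\ell=0,1,\dots$, converges to $\xi$ with $\mathcal O\ge2$.*

**Proof:** For $2^\ell\le j<2^{\ell+1}$ we have $2s_i^2(j)\ge2^{\ell+1}-\hat s>j-\hat s$, and for $j=0$ the condition is trivial. Theorem 3.3 then gives

$$-\log\|x(2^\ell)-\xi\|\ge2^\ell\log(1/\rho)-\log\Lambda.$$

Taking $\ell$-th roots proves the claim. □
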